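\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dW}{d_{\mathrm{W}}}

\title{Implicit Distributional Shrinkage:\\ Optimal Universal Denoisers of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
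\maketitle

\begin{abstract}
A signal $X\in\R^d$ is observed as $Y=X+\sigma Z$, and only finitely many moments of the independent noise $Z$ are known. Liang (2025) gave two score-based maps that carry $P_Y$ to within $O(\sigma^4)$ and $O(\sigma^6)$ of $P_X$ on smooth test functions, under integrability conditions on the scores. For every $k$ and $d$, we construct a denoiser with error $O(\sigma^k)$ in \emph{total variation}. It uses the noise moments of order below $k$, which may be arbitrary. The signal density needs $k$ bounded, integrable derivatives. It may vanish, and nothing is assumed about the scores. A thresholded version has the same accuracy in the uniform norm on $\R^d$, and one more order of moments gives Wasserstein error $O(\sigma^{k+1})$. The total variation and Wasserstein rates are minimax optimal.

The denoiser solves one polynomial equation per coordinate. For $d=1$ and Gaussian moments, it is $y\mapsto y+\sigma s$, where
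\[
\sum_{j=0}^{k-1}\frac{\sigma^j}{(j+1)!}\,\frac{q^{(j)}(y)}{q(y)}\,\mathrm{He}_{j+1}(s)=0,
\]
$q$ is the density of $Y$, and $\mathrm{He}_j$ are the Hermite polynomials. In contrast, the earlier explicit denoisers, of whatever order, have total variation error at least $c\sigma^3$ on one fixed analytic signal density.
\end{abstract}

\section{Introduction}

Let $X$ and $Z$ be independent random vectors in $\R^d$, and suppose that we see only
\[
Y=X+\sigma Z .
\]
The level $\sigma$ and a few moments of $Z$ are known. The density $p$ of $X$ is not. A \emph{universal denoiser}, in the sense of Liang \cite{Lia25a}, is a map $\bT$ built from this information and the density $q$ of $Y$, such that $\bT\sharp P_Y$ is close to $P_X$ for a large class of signals and noises. That paper studies
\begin{align*}
\bT_1(y)&=y+\tfrac{\sigma^2}{2}\nabla\log q(y),\\
\bT_2(y)&=\bT_1(y)-\tfrac{\sigma^4}{8}\nabla\big(\tfrac12\|\nabla\log q(y)\|^2+\Delta\log q(y)\big).
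\end{align*}
Let $k=4$ for $\bT_1$ and $k=6$ for $\bT_2$. Its main theorems assume that $p$ has $k$ bounded derivatives, that $Z$ is symmetric with finite $k$-th moments and Gaussian lower moments, and that certain moments of the scores of $q$ stay finite as $\sigma\to0$. They conclude that $|\E m(\bT(Y))-\E m(X)|\le C_m\sigma^k$ for smooth, integrable test functions $m$. They also bound the Monge--Amp\`ere residual on compact sets where the scores are bounded.

We remove the limit on the order, the smoothness of $m$, the conditions on the scores, and the restriction to Gaussian moments. This requires a different kind of denoiser.

\paragraph{Explicit Shrinkage}
The maps $\bT_1$ and $\bT_2$ expand a transport map in powers of $\sigma$, as do their univariate extensions in \cite{Lia25b}. Such expansions break down near zeros of $p$. Let $\varphi$ be the standard normal density, and take $p(x)=x^2\varphi(x)$ with Gaussian noise. Near the origin $q(y)$ is nearly proportional to $y^2+\sigma^2$, so the monotone map from $P_Y$ to $P_X$ behaves like $(y^3+3\sigma^2y)^{1/3}$. A Lipschitz function of the scores cannot reproduce this cube root. Proposition~\ref{prop:barrier} shows that on this example all of these maps have error at least $c\sigma^3$ in total variation and $c\sigma^4$ in Wasserstein distance. It also shows that $\bT_2$ misses the second moment by at least $c\sigma^5$.

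\paragraph{Implicit Shrinkage}
We expand the mass-balance \emph{equation} and solve the truncated equation exactly. Its coefficients are linear in the derivatives of $q$, so they are well behaved even where its roots are not. Doing this for one coordinate at a time gives a denoiser $\bR_k$ with the following guarantees.
\begin{itemize}
\item If the noise moments of order below $k$ are known and the $k$-th are finite, then for all $\sigma>0$,
\[
\dTV(\bR_k\sharp P_Y,P_X)\le C\,d\,\sigma^k\|\nabla^kp\|_1 .
\]
With one more order of moments, the Wasserstein error is $O(\sigma^{k+1})$ (Theorem~\ref{thm:moment}).
\item After thresholding, the denoised density is within $O(\sigma^k)$ of $p$ uniformly on $\R^d$. The Monge--Amp\`ere residual is $O(\sigma^k)$ wherever $p\ge C\sigma^2$ (Theorem~\ref{thm:density}). The cases $k=4,6$ give the error bounds of all four theorems of \cite{Lia25a} with no conditions on the scores.
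\item With $k$ derivatives and known moments of order below $\ell$, the minimax errors are of order $\sigma^{\min(k,\ell)}$ in total variation and $\sigma^{\min(k+1,\ell)}$ in Wasserstein distance (Theorem~\ref{thm:lower}).
\end{itemize}
The main difficulty is that the selected root need not be continuous or monotone in $y$. Total variation is sensitive to this, and closeness to a transport map does not control it. We bound the pushed-forward measure directly, by counting the roots of the equation (Lemma~\ref{lem:line}).

\paragraph{Notations}
For a multi-index $a$, the symbols $|a|$, $a!$, $z^a$ and $\partial^a$ have their usual meaning. The coordinate vectors are $e_1,\dots,e_d$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. For functions, $\|\cdot\|_r$ is the $L^r(\R^d)$ norm and $\|\nabla^jh\|_r:=\sum_{|a|=j}\|\partial^ah\|_r$. We identify a density with its measure, and write $\sharp$ for push-forward, $\dTV$ for total variation and $\dW$ for the $1$-Wasserstein distance. For an integer $k\ge1$, $\cP_k$ is the space of polynomials of degree less than $k$, and $\tau_yh\in\cP_k$ is the Taylor polynomial of $h$ at $y$. Constants $c,C>0$ may change from line to line.

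\paragraph{Organization}
Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:def} defines the denoisers. Sections~\ref{sec:moment} and~\ref{sec:density} give the upper bounds, and Section~\ref{sec:lower} the lower bounds. Appendix~\ref{app:thm} proves these results from the lemmas of Appendix~\ref{app:lem}.

\section{Relations to the Literature}\label{sec:lit}

For Gaussian noise, $\bT_1$ is the half-denoising step of Hyv\"arinen \cite{Hyv24}. Beyler and Bach \cite{BB25} prove that its error is $O(\sigma^4)$ in kernel distances when the Fisher information is finite, and in the $2$-Wasserstein distance under further moment conditions on derivatives of $\log p$. Their hypotheses and ours are not nested. The formulation with unknown noise, the map $\bT_2$ and the Monge--Amp\`ere criterion are from \cite{Lia25a}.

The closest result of arbitrary order is \cite{Lia25b}, for $d=1$ and Gaussian noise. It starts from the identity $F\circ T=G$ between the distribution functions of $X$ and $Y$, expresses $F$ through derivatives of $G$, and solves for $T$ as a power series. Its error bounds are pointwise with constants depending on $q(y)$, or are restricted to a set on which $p$ is bounded below. In that setting, our equation is a truncation of the same identity.

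Correcting a distribution with finitely many error moments is an established idea in the measurement error literature \cite{Che91,CH04,EZ23}, and our polynomial $\pi_y$ below is a correction of this kind. Those methods produce density estimates or corrected moment conditions, and do not produce maps. For univariate quantiles at first order, Jochmans and Weidner \cite{JW18} avoid dividing by the density by correcting the quantile level.

Moving one coordinate at a time goes back to Rosenblatt \cite{Ros52} and Knothe \cite{Kno57}. Their construction uses marginal densities, which are not local functions of $q$. Our intermediate distributions are obtained by deleting coordinates of the noise, and this keeps each step local. The smoothed root count in Lemma~\ref{lem:line} is Kac's device \cite{Kac43}. The lower bounds use the standard exchange of factors in a convolution, and the randomization familiar from individual lower rates \cite{AGK00}.

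\section{Denoisers, Signal and Noise}\label{sec:def}

\subsection{Polynomial Equations for the Denoisers}

We encode the known moments by a \emph{reference noise} $W$. This is any random vector that has those moments and satisfies $\|W\|_\infty\le b$ for some $b\ge1$. One exists by Tchakaloff's theorem: a distribution with finite moments up to a given order shares them with a finitely supported distribution \cite{BT06}. For Gaussian moments we can take independent coordinates distributed according to a Gauss--Hermite rule, and then $b$ does not depend on $d$. Take $W$ independent of $X$, and put
\[
B:=b+1,\qquad W^{>i}:=(0,\dots,0,W_{i+1},\dots,W_d),\quad 0\le i\le d .
\]

On $\cP_k$, consider the averaging operator
\[
\cK h:=\E\,h(\cdot-\sigma W)=\sum_{|a|<k}\frac{(-\sigma)^{|a|}\,\E[W^a]}{a!}\,\partial^ah .
\]
Since $I-\cK$ lowers the degree, $\cK^{-1}=\sum_{j<k}(I-\cK)^j$. Our local model for $p$ near $y$ is the polynomial $\pi_y:=\cK^{-1}\tau_yq$.

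\begin{definition}[Implicit Denoisers]\label{def:R}
For $1\le i\le d$, the $i$-th denoising equation is
\begin{equation}\label{eq:denoise}
\Psi_i(y,s):=\E\int_{-W_i}^{s}\pi_y\big(y+\sigma ue_i-\sigma W^{>i}\big)\dd u=0 .
\end{equation}
Let $s_i(y)$ be its root in $(-B,B)$ nearest to zero, taking the positive one in a tie. If there is no such root, let $s_i(y)=0$. Define
\[
\bS_i(y):=y+\sigma s_i(y)e_i,\qquad \bR_k:=\bS_d\circ\cdots\circ\bS_1 .
\]
The thresholded denoiser $\bR_k^\lambda$ is defined in the same way, except that $s_i(y):=0$ whenever $\E\,\pi_y(y-\sigma W^{>i-1})\le\lambda$.
\end{definition}

Equation \eqref{eq:denoise} has degree at most $k$ in $s$. Its coefficients are fixed linear combinations of $\sigma^{|a|}\partial^aq(y)$, $|a|<k$. Hence, where $q>0$, each step of $\bR_k$ depends only on the score and its derivatives at the current point. The root is a semialgebraic function of the coefficients, so the maps are Borel.

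To see where the equation comes from, let $q_i$ be the density of $X+\sigma W^{>i}$. Then $q_0\approx q$ and $q_d=p$. The densities $q_{i-1}$ and $q_i$ differ by a displacement along $e_i$, even if the noise coordinates are dependent. With $p$ in place of $\pi_y$, equation \eqref{eq:denoise} says that on the line $y+\R e_i$, the mass of $q_i$ up to $y+\sigma se_i$ equals the mass of $q_{i-1}$ up to $y$.

Suppose that $d=1$ and that $W$ has Gaussian moments through order $k$. Then $\pi_y(y+\sigma u)=\sum_{j<k}\sigma^jq^{(j)}(y)\mathrm{He}_j(u)/j!$, and \eqref{eq:denoise} becomes the equation in the abstract. For example, with $\xi=q'/q$,
\[
\bR_2(y)=y+\frac{\sigma^2\xi(y)}{1+\sqrt{1+\sigma^2\xi(y)^2}} .
\]
This is close to $\bT_1(y)$ when $\sigma\xi(y)$ is small.

Compared with $\bT_1$ and $\bT_2$, these denoisers have some costs. They evaluate derivatives of $q$ at $d$ successive points, they use two more derivatives for the same exponent in Theorem~\ref{thm:density}, and they are in general not gradient maps.

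\subsection{Assumptions on the Signal and Noise}

\begin{assumption}[Smoothness of Order $k$]\label{as:p}
The density $p$ is $C^k$ on $\R^d$, and its derivatives of order at most $k$ are bounded.
\end{assumption}

\begin{assumption}[Moments below Order $\ell$]\label{as:Z}
We have $\E Z^a=\E W^a$ for all $|a|<\ell$, and $\max_j\E|Z_j|^\ell\le M$, where $M\ge1$.
\end{assumption}

The noise may be asymmetric or discrete, and its coordinates may be dependent. The two noise assumptions of \cite{Lia25a} imply Assumption~\ref{as:Z} with Gaussian moments and $\ell=4$ or $\ell=6$. The next condition is not needed in Section~\ref{sec:moment}.

\begin{assumption}[Nondegenerate Reference]\label{as:W}
For some $\theta>0$, the law of $W$ dominates $\theta$ times the uniform distribution on $[-1,1]^d$.
\end{assumption}

Such a $W$ can be chosen whenever some distribution with a density has the known moments (Lemma~\ref{lem:ref}). This includes Gaussian moments, whatever the actual law of $Z$.

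\section{Matching Generalized Moments}\label{sec:moment}

For a test function $m$, define its local envelope by
\[
m^*(y):=\sup\{|m(x)|:\|x-y\|_\infty<6B\sigma\}.
\]

\begin{theorem}[Moment Matching at Every Order]\label{thm:moment}
Let Assumption~\ref{as:p} hold, and let $\sigma>0$. There is a constant $C$, depending only on $(k,b,M)$, with the following properties.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:Z} with $\ell=k$, for every bounded Borel $m$ and all $r,r'\in[1,\infty]$ with $1/r+1/r'=1$,
\[
\big|\E\, m(\bR_k(Y))-\E\, m(X)\big|\le C\,d\,\sigma^k\,\|\nabla^kp\|_r\,\|m^*\|_{r'} .
\]
In particular, $\dTV(\bR_k\sharp P_Y,P_X)\le Cd\,\sigma^k\|\nabla^kp\|_1$.
\item[(ii)] Under Assumption~\ref{as:Z} with $\ell=k+1$,
\[
\dW(\bR_k\sharp P_Y,P_X)\le C\,d^{3/2}\,\sigma^{k+1}\,\|\nabla^kp\|_1 .
\]
\end{enumerate}
\end{theorem}

The signal enters these bounds through a single seminorm, which the denoiser does not need to know. Under the two noise assumptions of \cite{Lia25a}, the maps $\bR_4$ and $\bR_6$ have total variation errors $O(\sigma^4)$ and $O(\sigma^6)$. The maps $\bR_3$ and $\bR_5$ reach the same orders in Wasserstein distance with only three and five derivatives of $p$.

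The proof also covers unbounded test functions, a case left open in \cite{Lia25a}, and estimated densities.

\begin{corollary}[Unbounded Moments and Estimated Densities]\label{cor:ext}
Consider the setting of Theorem~\ref{thm:moment}(i).
\begin{enumerate}
\item[(i)] Let $w(y)=(1+\|y\|)^\gamma$ with $\gamma\ge0$. Suppose that $\sigma\le1$, $\E w(X)<\infty$ and $\E\|Z\|^{k+\gamma}<\infty$. Then for all Borel $m$ with $|m|\le w$,
\[
\big|\E\, m(\bR_k(Y))-\E\, m(X)\big|\le C'\sigma^k\sum_{|a|=k}\|w\,\partial^ap\|_1,
\]
where $C'$ does not depend on $m$, $p$ or $\sigma$.
\item[(ii)] If $\bR_k$ is built from a function $\widehat q\in C^k(\R^d)$ in place of $q$, then Theorem~\ref{thm:moment}(i) holds with $\sigma^k\|\nabla^kp\|_r$ replaced by
$\sigma^k\|\nabla^kp\|_r+\sum_{j=0}^k\sigma^j\|\nabla^j(\widehat q-q)\|_r$.
\end{enumerate}
\end{corollary}

\section{Matching Densities and the Monge--Amp\`ere Equation}\label{sec:density}

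Where $q$ is very small, $\bR_k$ may concentrate a little mass on a small set. This is harmless in total variation but not in the uniform norm. The threshold prevents it, at the price of knowing a bound $L$ on $\|\nabla^kp\|_\infty$ and the moment bound $M$.

\begin{theorem}[Distributional Matching at Every Order]\label{thm:density}
Let Assumptions~\ref{as:p}--\ref{as:W} hold with $\ell=k$, and let $\|\nabla^kp\|_\infty\le L$. There are constants $C_0,C$, depending only on $(d,k,b,M,\theta)$, such that the following hold for $\lambda=C_0L\sigma^k$.
\begin{enumerate}
\item[(i)] For every $\sigma>0$, the measure $\bR_k^\lambda\sharp P_Y$ has a density $\widetilde p$, and $\|\widetilde p-p\|_\infty\le CL\sigma^k$. Equivalently, for every integrable $m$,
\[
\big|\E\, m(\bR_k^\lambda(Y))-\E\, m(X)\big|\le CL\sigma^k\|m\|_1 .
\]
\item[(ii)] Let $k\ge2$ and $\sigma\le1$. If $p(y)\ge C(L+\|\nabla^2p\|_\infty)\sigma^2$, then $\bR_k^\lambda$ is $C^1$ near $y$, its Jacobian determinant is positive, and
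\[
\big|q(y)-p(\bR_k^\lambda(y))\det\nabla\bR_k^\lambda(y)\big|\le CL\sigma^k .
\]
\end{enumerate}
\end{theorem}

Both test classes of \cite{Lia25a} are contained in $L^1$. For $k=4,6$, part (i) therefore gives the bounds of Theorems 1 and 2 there, without their integrability assumption and without any derivative of $m$. For small $\sigma$, part (ii) covers every compact set $\Omega$ on which $p>0$. It gives the bounds of Theorems 3 and 4 there, with a constant that does not depend on $\Omega$.

\section{Lower Bounds}\label{sec:lower}

\subsection{All Procedures}

A \emph{procedure} is a family of maps $\cA_\sigma$, each taking $P_Y$ to a probability distribution on $\R^d$. This includes all denoisers, whether local or not and whether randomized or not.

\begin{theorem}[Optimal Rates]\label{thm:lower}
Let $k\ge1$ and $\ell\ge2$.
\begin{enumerate}
\item[(i)] Fix $W$ satisfying Assumption~\ref{as:W}, and sufficiently large $L$ and $M$. Let $\mathcal C$ consist of the pairs $(p,P_Z)$ that satisfy Assumptions~\ref{as:p} and~\ref{as:Z} and $\max_{j\le k}\|\nabla^jp\|_1\le L$. As $\sigma\to0$,
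\begin{align*}
\inf_{\cA_\sigma}\sup_{\mathcal C}\dTV(\cA_\sigma(P_Y),P_X)&\asymp\sigma^{\min(k,\ell)},\\
\inf_{\cA_\sigma}\sup_{\mathcal C}\dW(\cA_\sigma(P_Y),P_X)&\asymp\sigma^{\min(k+1,\ell)} .
\end{align*}
The rates are attained by $\bR_{\min(k,\ell)}$ and $\bR_{\min(k,\ell-1)}$, respectively.
\item[(ii)] Let $\mu_0$ be the law of such a $W$, or the standard Gaussian law. There are a law $\mu_1$, with the same moments of order below $\ell$ and all moments finite, and a function $m\in C_c^\infty(\R^d)$ with the following property. For every procedure whose maps are Borel for the weak topology, there are a signal $X$ and a noise law $P_Z\in\{\mu_0,\mu_1\}$, neither depending on $\sigma$, such that
\[
\limsup_{\sigma\to0}\ \sigma^{-\ell}\Big|\int m\dd\cA_\sigma(P_Y)-\E\, m(X)\Big|>0 .
\]
The signal is a standard Gaussian vector plus an independent vector. If $\mu_0$ is symmetric and $\ell$ is even, then $\mu_1$ is symmetric.
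\end{enumerate}
\end{theorem}

By part (ii), the exponents $4$ and $6$ cannot be raised under the noise assumptions of \cite{Lia25a}, even if the constant may depend on an infinitely smooth signal. Each further order of accuracy requires one further order of noise moments.

\subsection{Explicit Denoisers}

For $d=1$, call a denoiser \emph{explicit} if, for a fixed $J$ and a locally Lipschitz $\Phi:\R^J\to\R$,
\[
\bT(y)=y+\sigma\,\Phi\Big(\sigma\frac{q'(y)}{q(y)},\dots,\sigma^J\frac{q^{(J)}(y)}{q(y)}\Big).
\]
Tweedie's formula, $\bT_1$, $\bT_2$ and all the finite-order maps built from $q$ in \cite{Lia25b} have this form, with $\Phi$ a polynomial.

\begin{proposition}[Explicit Denoisers Saturate]\label{prop:barrier}
Let $p(x)=x^2\varphi(x)$ and $Z\sim\mathcal N(0,1)$. For every explicit denoiser $\bT$ there is $c>0$ such that, for all small $\sigma$,
\[
\dTV(\bT\sharp P_Y,P_X)\ge c\sigma^3,\qquad \dW(\bT\sharp P_Y,P_X)\ge c\sigma^4 .
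\]
Moreover, $\E[\bT_2(Y)^2]-\E[X^2]\ge c\sigma^5$.
\end{proposition}

For the same signal and every $k$, all three errors of $\bR_k$ are $O(\sigma^k)$, by Theorem~\ref{thm:moment} and Corollary~\ref{cor:ext}.

\begin{thebibliography}{AGK00}
\small
\bibitem[AGK00]{AGK00} A. Antos, L. Gy\"orfi and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. \emph{J. Statist. Plann. Inference} 83, 2000.
\bibitem[BB25]{BB25} E. Beyler and F. Bach. Optimal denoising in score-based generative models: the role of data regularity. \emph{J. Mach. Learn. Res.} 26, 2025. arXiv:2503.12966.
\bibitem[BT06]{BT06} C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.} 134, 2006.
\bibitem[CH04]{CH04} R. Carroll and P. Hall. Low order approximations in deconvolution and regression with errors in variables. \emph{J. R. Stat. Soc. B} 66, 2004.
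\bibitem[Che91]{Che91} A. Chesher. The effect of measurement error. \emph{Biometrika} 78, 1991.
\bibitem[EZ23]{EZ23} K. Evdokimov and A. Zeleneev. Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.
\bibitem[Hyv24]{Hyv24} A. Hyv\"arinen. A noise-corrected Langevin algorithm and sampling by half-denoising. Preprint, 2024.
\bibitem[JW18]{JW18} K. Jochmans and M. Weidner. Inference on a distribution from noisy draws. arXiv:1803.04991.
\bibitem[Kac43]{Kac43} M. Kac. On the average number of real roots of a random algebraic equation. \emph{Bull. Amer. Math. Soc.} 49, 1943.
\bibitem[Kno57]{Kno57} H. Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.} 4, 1957.
\bibitem[Lia25a]{Lia25a} T. Liang. Distributional shrinkage I: universal denoiser beyond Tweedie's formula. arXiv:2511.09500.
\bibitem[Lia25b]{Lia25b} T. Liang. Distributional shrinkage II: higher-order scores encode Brenier map. arXiv:2512.09295.
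\bibitem[Ros52]{Ros52} M. Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 1952.
\end{thebibliography}

\appendix

\section{Proofs of Theorems}\label{app:thm}

\subsection{Reduction to Lines}\label{app:setup}

Replacing $X$ by $X/\sigma$ conjugates the denoisers by a dilation. It replaces $\lambda$ by $\sigma^d\lambda$ and multiplies $\|\nabla^kp\|_r$ by $\sigma^{k+d-d/r}$. The bounds of Theorems~\ref{thm:moment} and~\ref{thm:density} respect this scaling. We therefore take $\sigma=1$ in their proofs and in Appendix~\ref{app:lem}.

Recall that $q_i$ is the density of $X+W^{>i}$. Put
\[
\nu_0:=q-q_0,\qquad \nu_i:=\bS_i\sharp q_{i-1}-q_i\quad(1\le i\le d),\qquad \bU_i:=\bS_d\circ\cdots\circ\bS_{i+1},
\]
where $\bU_d$ is the identity. A telescoping sum gives
\begin{equation}\label{eq:tele}
\bR_k\sharp P_Y-P_X=\sum_{i=0}^d\bU_i\sharp\nu_i,\qquad \|\bU_i(y)-y\|_\infty<B .
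\end{equation}
The inequality holds because each coordinate moves at most once. The same is true of the thresholded maps.

Fix $i\ge1$ and a line $y(t)=y^0+te_i$ with $y^0_i=0$. Define
\begin{gather*}
F(x):=\E\int_0^xp(y(u)-W^{>i})\dd u,\qquad G(t):=\E\int_0^{t-W_i}p(y(u)-W^{>i})\dd u,\\
H(t,x):=\Psi_i(y(t),x-t),\qquad E(t,x):=H(t,x)-F(x)+G(t).
\end{gather*}
Then $f:=F'$ and $g:=G'$ are the restrictions of $q_i$ and $q_{i-1}$ to the line. They are continuous and nonnegative. Since $p\ge0$ and $|W_i|\le b$,
\begin{equation}\label{eq:sandwich}
G(x-b)\le F(x)\le G(x+b).
\end{equation}
The function $H(t,\cdot)$ is a polynomial of degree at most $k$, with coefficients that are $C^1$ in $t$. Lemma~\ref{lem:local} gives a continuous function $\eps$ such that
\begin{equation}\label{eq:err}
|E|,\ |\partial_tE|,\ |\partial_xE|,\ |\partial_t\partial_xE|\ \le\ \eps(t)\qquad\text{whenever }|x-t|\le B .
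\end{equation}
Finally, define $S$ by $\bS_i(y(t))=y(S(t))$, and let $\nu:=S\sharp g-f$. By Fubini's theorem, $\nu_i$ is the integral of these line measures over $y^0$.

\subsection{Proofs for Section~\ref{sec:moment}}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
(i) Let $\eps_0,\dots,\eps_d$ be the functions of Lemma~\ref{lem:local}. Fix $i\ge1$ and a line, and put $\phi(z)=|m(\bU_i(y(z)))|$. If $|z-x|<B$ and $|t-x|\le4B$, then $\phi(z)\le m^*(y(t))$ by \eqref{eq:tele}. Lemma~\ref{lem:line} therefore gives
\begin{align*}
\int\phi\dd|\nu|&=\frac1{2B}\int\!\!\int_{(x-B,x+B)}\phi\dd|\nu|\dd x\\
&\le C\int\!\!\int_{x-4B}^{x+4B}(m^*\eps_i)(y(t))\dd t\dd x= 8BC\int(m^*\eps_i)(y(t))\dd t .
\end{align*}
Integrate over the lines and sum over $i$. For $i=0$ use $|\nu_0|\le\eps_0$. By \eqref{eq:tele},
\begin{equation}\label{eq:master}
\big|\E\, m(\bR_k(Y))-\E\, m(X)\big|\le C\sum_{i=0}^d\int m^*\eps_i .
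\end{equation}
The claim follows from H\"older's inequality and $\|\eps_i\|_r\le C\|\nabla^kp\|_r$. Taking $\phi=1$ also shows that $|\nu_i|(\R^d)\le C\|\nabla^kp\|_1$.

(ii) By Kantorovich--Rubinstein duality, truncation and mollification, it suffices to consider $1$-Lipschitz $m\in C_c^\infty$. By \eqref{eq:tele},
\[
\Big|\int m\circ\bU_i\dd\nu_i\Big|\le\Big|\int m\dd\nu_i\Big|+B\sqrt d\,|\nu_i|(\R^d).
\]
Let $i\ge1$. On each line, Lemma~\ref{lem:line} gives a primitive $D$ of $\nu$ with $\int|D|\le C\int\eps$. Integrating by parts yields $|\int m\dd\nu_i|\le C\|\nabla^kp\|_1$.

For $i=0$, let $\psi(z)=\E\, m(X+z)$, so that $\int m\dd\nu_0=\E\psi(Z)-\E\psi(W)$. Moving $k$ derivatives onto $p$ gives $\|\partial_j\partial^c\psi\|_\infty\le\|\partial^cp\|_1$ for $|c|=k$. Hence $\|\nabla^{k+1}\psi\|_\infty\le d\|\nabla^kp\|_1$. The moments of $Z$ and $W$ agree through order $k$, so Taylor's theorem gives $|\int m\dd\nu_0|\le Cd\|\nabla^kp\|_1$. Summing over $i$ completes the proof.
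\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
(i) Both expectations exist, since $\bR_k$ moves points a bounded distance. By truncation, \eqref{eq:master} holds for $m$. After rescaling, the weight is $w_\sigma(y)=w(\sigma y)$. It satisfies $w_\sigma(y+z)\le w_\sigma(y)w(z)$, and so $m^*\le C'w_\sigma$. Insert this in \eqref{eq:master} and use the formula for $\eps_i$ in Lemma~\ref{lem:local}. Each shift of $|\partial^ap|$ there costs a factor of at most $C'w(Z)$, and $\E[(1+\|Z\|)^kw(Z)]<\infty$. This gives the bound.

(ii) Use the last assertion of Lemma~\ref{lem:local} in the proof of Theorem~\ref{thm:moment}(i).
\end{proof}

\subsection{Proofs for Section~\ref{sec:density}}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
By Lemma~\ref{lem:local}, all the $\eps_i$ are bounded by a constant $\eps=C_2L$, with $C_2\ge1$. We claim that for some $\Lambda\ge1$, on every line,
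\begin{equation}\label{eq:harnack}
f(x),\ g(x)\ \le\ \Lambda\,(g(t)+\eps)\qquad\text{whenever }|x-t|\le2B .
\end{equation}
Let $y=y(t)$, and let $Q_\rho$ be the cube of half-width $\rho$ around $y$ in $y+\operatorname{span}(e_i,\dots,e_d)$. Both $f(x)$ and $g(x)$ are averages of values of $p$ on $Q_{3B}$, and $|p-\tau_yp|\le CL$ there. All norms on the polynomials of degree below $k$ on this affine space are equivalent. Hence
\[
\sup_{Q_{3B}}p\le C\operatorname{avg}_{Q_1}|\tau_yp|+CL\le C\operatorname{avg}_{Q_1}p+CL .
\]
Assumption~\ref{as:W} gives $\operatorname{avg}_{Q_1}p\le q_{i-1}(y)/\theta=g(t)/\theta$, which proves \eqref{eq:harnack}. We set $\lambda:=4\Lambda\eps$.

(i) By Lemma~\ref{lem:uniform} and Fubini's theorem, $\|\nu_i\|_\infty\le C\eps$ for $i\ge1$, and each operator $h\mapsto\bS_i\sharp h$ has norm at most $C$ on $L^\infty$. Also $\|\nu_0\|_\infty\le\eps$. The result follows from \eqref{eq:tele}.

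(ii) Work first in the original units. Since $p\ge0$, Taylor's inequality along the direction $-\nabla p$ gives $\|\nabla p\|^2\le2\|\nabla^2p\|_\infty\,p$. If the constant in the hypothesis is large enough, it follows that
\[
p(y)\ge4\lambda,\qquad \tfrac12p(y)\le p(x)\le2p(y)\quad\text{for }\|x-y\|_\infty\le3B\sigma .
\]
These properties survive rescaling, so let $\sigma=1$ again.

Put $y^{(0)}=y$ and $y^{(i)}=\bS_i(y^{(i-1)})$. Consider the line through $y^{(i-1)}=y(t)$ in direction $e_i$. On $[t-B,t+B]$, both $f$ and $g$ lie in $[p(y)/2,2p(y)]$, while $\eps\le p(y)/16$. By \eqref{eq:ghat}, the threshold is strictly exceeded at $y^{(i-1)}$. By \eqref{eq:sandwich} and \eqref{eq:err}, $H(t,\cdot)$ has strictly opposite signs at $t\pm B$ and a positive derivative on $[t-B,t+B]$. These conditions persist near $y^{(i-1)}$. So the root is unique there, and $\bS_i$ is $C^1$ by the implicit function theorem. Moreover,
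\[
J_i:=\det\nabla\bS_i(y^{(i-1)})=-\frac{\partial_tH}{\partial_xH}(t,S(t))=\frac{g(t)-\partial_tE}{f(S(t))+\partial_xE}\in(0,5).
\]
It follows that $|q_i(y^{(i)})J_i-q_{i-1}(y^{(i-1)})|\le6\eps$. Multiply by $J_1\cdots J_{i-1}$, sum over $i$, and use $|q-q_0|\le\eps$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In part (i), let $\mu_0$ be the law of $W$. In both parts, $\mu_0$ dominates a multiple of Lebesgue measure on $[-1,1]^d$. Choose an even, smooth, nonzero $\chi\ge0$ supported in this cube, so small that $\mu_1:=\mu_0+\partial_1^\ell\chi(z)\dd z$ is a probability measure. By integration by parts, $\mu_0$ and $\mu_1$ have the same moments of order below $\ell$. The symmetry assertion is clear.

Let $Z^0\sim\mu_0$, $Z^1\sim\mu_1$ and $N\sim\mathcal N(0,I_d)$ be independent. Choose $m\in C_c^\infty$ such that $\psi(z):=\E\, m(N+z)$ has $\partial_1^\ell\psi(0)\ne0$. For any further independent vector $V$,
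\[
\E\, m(N+V+\sigma Z^1)-\E\, m(N+V+\sigma Z^0)=(-\sigma)^\ell\,\E\int\partial_1^\ell\psi(V+\sigma z)\chi(z)\dd z .
\]
The function $\partial_1^\ell\psi$ is Lipschitz. Hence, when $\sigma$ and $\E\|V\|$ are small enough,
\begin{equation}\label{eq:gap}
\big|\E\, m(N+V+\sigma Z^1)-\E\, m(N+V+\sigma Z^0)\big|\ge c\sigma^\ell .
\end{equation}

(i) The upper bounds are Theorem~\ref{thm:moment}. For the lower bounds, let $X'$ be independent of $(Z^0,Z^1)$. The signal $X'+\sigma Z^1$ with noise $\mu_0$ and the signal $X'+\sigma Z^0$ with noise $\mu_1$ give the same $P_Y$. So on one of them, any procedure errs by at least half their distance. With $X'=N$, \eqref{eq:gap} bounds this distance below by $c\sigma^\ell$ in both metrics.

Next, fix a point $\zeta$ at which the characteristic functions of $\mu_0$ and $\mu_1$ differ. Let $X'$ have density $\varphi(x)(1+\sigma^k\sin(\langle\zeta,x\rangle/\sigma))$, where $\varphi$ is now the density of $N$. Its derivatives of order at most $k$ are bounded in $L^1$ uniformly in $\sigma\le1$, and convolution preserves these bounds. Its characteristic function at $\zeta/\sigma$ has imaginary part $\sigma^k(1-e^{-2\|\zeta\|^2/\sigma^2})/2$. The two signals therefore differ by at least $c\sigma^k$ on the test function $e^{\mathrm i\langle\zeta,x\rangle/\sigma}$. This function is bounded by one and has Lipschitz constant $\|\zeta\|/\sigma$. We obtain the lower bounds $c\sigma^k$ for $\dTV$ and $c\sigma^{k+1}$ for $\dW$.

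(ii) Let $\sigma_j=2^{-j}$ for $j\ge j_0$, with $j_0$ large. For a binary sequence $\omega=(\omega_j)_{j\ge j_0}$, put $X_\omega=N+\sum_j\sigma_jZ_j$, where the $Z_j\sim\mu_{\omega_j}$ are independent. Let $\Delta_j(\omega)$ be the absolute error of the procedure on $m$, for signal $X_\omega$, level $\sigma_j$ and noise law $\mu_{1-\omega_j}$. It is a Borel function of $\omega$.

Flipping $\omega_j$ leaves the corresponding $P_Y$ unchanged. By \eqref{eq:gap}, it changes $\E\, m(X_\omega)$ by at least $c\sigma_j^\ell$. So for independent fair bits, each event $\{\Delta_j\ge c\sigma_j^\ell/2\}$ has probability at least $1/2$. By the reverse Fatou lemma, some $\omega$ belongs to infinitely many of these events. Infinitely many of those indices have the same value of $\omega_j$, and this fixes the noise law.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
With $v=1+\sigma^2$, a Gaussian integral gives
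\[
q(y)=v^{-5/2}\,(y^2+\sigma^2v)\,\varphi(y/\sqrt v).
\]
As $\sigma\to0$, the functions $u\mapsto\sigma^jq^{(j)}(\sigma u)/q(\sigma u)$ converge in $C^1$ on compact sets to $\partial_u^j(1+u^2)/(1+u^2)$. These limits are bounded on $\R$. Let $K$ bound $|\Phi|$ along them, and put $I=[-K-2,K+2]$. For small $\sigma$, the map $u\mapsto\bT(\sigma u)/\sigma$ moves points of $I$ by at most $K+1$, and it is Lipschitz on $I$ with a constant independent of $\sigma$. The image of $I$ thus contains $[-1,1]$.

So the preimage in $\sigma I$ of a Borel set $A\subset[-\sigma,\sigma]$ under $\bT$ has length at least $c|A|$. Also $q\ge\sigma^2/4$ on $\sigma I$. Hence $\bT\sharp P_Y$ dominates $c_1\sigma^2$ times Lebesgue measure on $[-\sigma,\sigma]$, for some $c_1\in(0,1)$. On the other hand, $p(x)\le x^2\le c_1\sigma^2/2$ for $|x|\le\alpha\sigma$, where $\alpha=\sqrt{c_1/2}$. Testing against $\one\{|x|\le\alpha\sigma\}$ and $(\alpha\sigma-|x|)_+$ proves the first two bounds.

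For the last, let $\eta=\sigma^2/2$, $\xi=q'/q$ and $h=-(q\xi')'/q$. Then $\bT_2(y)=y+\eta\xi+\eta^2h/2$. Integration by parts under $P_Y$ gives $\E[Y\xi]=-1$, $\E[Yh]=\E\xi'=-\E\xi^2$ and $\E[\xi h]=\E[(\xi')^2]$. Since $\E Y^2=\E X^2+2\eta$,
\[
\E[\bT_2(Y)^2]-\E[X^2]=\eta^3\,\E[(\xi')^2]+\tfrac14\eta^4\,\E[h^2].
\]
For $|y|\le\sigma/2$ and small $\sigma$, we have $q\ge\sigma^2/4$ and
\[
\xi'(y)=-\frac1v+\frac{2(\sigma^2v-y^2)}{(y^2+\sigma^2v)^2}\ge\frac1{2\sigma^2}.
\]
Thus $\E[(\xi')^2]\ge1/(16\sigma)$, which completes the proof.
\end{proof}

\section{Supporting Lemmas}\label{app:lem}

We use the notation of Section~\ref{app:setup}. In Lemmas~\ref{lem:local} and~\ref{lem:line}, constants depend only on $(k,b,M)$. For $z\in\R^d$, put
\[
\Gamma_z(y):=\sum_{|a|=k}\ \prod_{j}(1+|z_j|)^{a_j}\int_0^1|\partial^ap(y-vz)|\dd v .
\]

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{as:p} and~\ref{as:Z} hold with $\ell=k$. For a sufficiently large constant $C_1$, define $\eps_0:=C_1\E[\Gamma_Z+\Gamma_W]$ and, for $i\ge1$,
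\[
\eps_i(y):=C_1\E\Big[\Gamma_Z(y)+\Gamma_{W^{>i}}(y)+\sum_{|a|=k}|\partial^ap(y-Z)|+\int_{-B}^B|\partial_i^kp(y-W^{>i}+ue_i)|\dd u\Big].
\]
These functions are continuous, and $\|\eps_i\|_r\le C\|\nabla^kp\|_r$ for $1\le r\le\infty$. Moreover, $|\nu_0|\le\eps_0$, the bounds \eqref{eq:err} hold with $\eps(t)=\eps_i(y(t))$, and
\begin{equation}\label{eq:ghat}
\big|\E\,\pi_y(y-W^{>i-1})-q_{i-1}(y)\big|\le\eps_i(y).
\end{equation}
If $\pi_y$ is built from $\widehat q\in C^k$, the pointwise bounds hold after adding $C\sum_{|a|\le k}|\partial^a(\widehat q-q)|$ to $\eps_i$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $\E\prod_j(1+|Z_j|)^{a_j}\le\max_j\E(1+|Z_j|)^k\le C$ for $|a|=k$. Continuity then follows from dominated convergence, and the $L^r$ bounds from Minkowski's inequality.

Write $|h|_x:=\sum_{|c|<k}|\partial^ch(x)|$. A multi-index $a$ with $|a|\le k$ has at most $2^k$ multi-indices $c\le a$, whatever the dimension. So $|(I-\cK)h|_y\le(2b)^k|h|_y$ for $h\in\cP_k$. For such $h$ we therefore have
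\begin{equation}\label{eq:poly}
|\cK^{-1}h|_y\le C|h|_y,\qquad |h(x)|\le B^k|h|_y\quad\text{if }\|x-y\|_\infty\le B .
\end{equation}
Let $\rho_y=p-\tau_yp$. Taylor's formula with integral remainder, applied to each $\partial^c\rho_y$, and the same count give
\begin{equation}\label{eq:taylor}
|\rho_y|_{y-z}\le C\,\Gamma_z(y).
\end{equation}

\emph{The local model.} Since $Z$ and $W$ have the same moments of order below $k$,
\[
q-\cK\tau_yp=\E\,\rho_y(\cdot-Z),\qquad q_0-\cK\tau_yp=\E\,\rho_y(\cdot-W).
\]
Subtracting and evaluating at $y$ gives $|\nu_0|\le\eps_0$. The first identity, with \eqref{eq:poly} and \eqref{eq:taylor}, also gives
\begin{equation}\label{eq:jet}
|\pi_y-\tau_yp|_y\le C\,|q-\cK\tau_yp|_y\le C\,\E\Gamma_Z(y).
\end{equation}
For $|u|\le B$, put $x_u=y-W^{>i}+ue_i$, so that $\|x_u-y\|_\infty\le B$. Taylor's formula in the single variable $u$ gives
\[
|\rho_y(x_u)|\le C|\rho_y|_{y-W^{>i}}+C\int_{-B}^B|\partial_i^kp(x_v)|\dd v .
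\]
Writing $\pi_y-p=(\pi_y-\tau_yp)-\rho_y$, we conclude that
\begin{equation}\label{eq:A}
\E\sup_{|u|\le B}|(\pi_y-p)(x_u)|\le C\eps_i(y)/C_1 .
\end{equation}
The choice $u=-W_i$ proves \eqref{eq:ghat}.

\emph{Dependence on the base point.} When a Taylor polynomial is differentiated in its base point, all terms cancel except those of top degree:
\[
\frac{\partial}{\partial y_i}\tau_yq(x)=\sum_{|c|=k-1}\partial^{c+e_i}q(y)\frac{(x-y)^c}{c!}.
\]
Let $\dot\pi_y\in\cP_k$ be the derivative of $\pi_y$ in $y_i$. By \eqref{eq:poly},
\begin{equation}\label{eq:B}
\sup_{|u|\le B}|\dot\pi_y(x_u)|\le C\sum_{|a|=k}|\partial^aq(y)|\le C\eps_i(y)/C_1 .
\end{equation}

\emph{Conclusion.} With $y=y(t)$ and $s=x-t$, direct differentiation gives
\begin{align*}
E&=\E\int_{-W_i}^s(\pi_y-p)(x_u)\dd u, & \partial_xE&=\E(\pi_y-p)(x_s),\\
\partial_tE&=-\E(\pi_y-p)(x_{-W_i})+\E\int_{-W_i}^s\dot\pi_y(x_u)\dd u, & \partial_t\partial_xE&=\E\,\dot\pi_y(x_s).
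\end{align*}
So \eqref{eq:A} and \eqref{eq:B} imply \eqref{eq:err} when $C_1$ is large. Using $\widehat q$ changes only \eqref{eq:jet} and \eqref{eq:B}, each by at most the stated term.
\end{proof}

The next lemma is the main step. It needs no lower bound on $f$ or $g$, and no regularity of the selected root.

\begin{lemma}\label{lem:line}
Assume \eqref{eq:sandwich} and \eqref{eq:err}. Let $S$ be a Borel map with $|S(t)-t|<B$, such that $H(t,S(t))=0$ whenever $H(t,\cdot)$ has a zero in $(t-B,t+B)$. Then $\nu=S\sharp g-f$ has a primitive $D$ such that, for every $x_0$,
\[
|\nu|\big((x_0-B,x_0+B)\big)+|D(x_0)|\le C\int_{x_0-4B}^{x_0+4B}\eps(t)\dd t .
\]
\end{lemma}

\begin{proof}
Put $\delta=2\int_{x_0-4B}^{x_0+4B}\eps$, $I=(x_0-B,x_0+B)$ and $J=[x_0-2B,x_0+2B]$. A function on an interval is bounded by its mean absolute value plus its total variation. Applying this in $t\in[x-B,x+B]$ and using \eqref{eq:err}, we get
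\begin{equation}\label{eq:delta}
|E(t,x)|,\ |\partial_xE(t,x)|\le\delta\qquad\text{for }|x-x_0|\le3B,\ |t-x|\le B .
\end{equation}

\emph{Step 1: most points have a root.} Call $t\in J$ \emph{regular} if $H(t,t-B)<0<H(t,t+B)$. By \eqref{eq:sandwich}, \eqref{eq:delta} and $B=b+1$,
\[
H(t,t+B)\ge G(t+1)-G(t)-\delta,\qquad -H(t,t-B)\ge G(t)-G(t-1)-\delta .
\]
So an irregular point satisfies $\int_t^{t+1}g\le\delta$ or $\int_{t-1}^tg\le\delta$. In a closed unit interval, the points of the first kind have $g$-mass at most $\delta$, as one sees from the leftmost such point. For the second kind, use the rightmost point. The irregular points of $J$ therefore have $g$-mass at most $C\delta$.

\emph{Step 2: the primitive.} Define
\[
D(x):=G(x-B)+\int_{x-B}^{x+B}\one\{S(t)\le x\}\,g(t)\dd t-F(x).
\]
Since $|S(t)-t|<B$, we have $D(x')-D(x)=\nu((x,x'])$ for $x<x'$. By \eqref{eq:sandwich}, $F(x)$ lies between $G(x-B)$ and $G(x+B)$, so
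\[
D(x)=\int_{x-B}^{x+B}\big(\one\{S(t)\le x\}-\one\{G(t)\le F(x)\}\big)\,g(t)\dd t .
\]
Let $|x-x_0|\le B$. For regular $t$, \eqref{eq:delta} gives $|F(S(t))-G(t)|\le\delta$. As $F$ is nondecreasing, the two indicators agree unless $t$ is irregular or $|G(t)-F(x)|\le\delta$. The latter set has $g$-mass at most $2\delta$. Hence $|D|\le C\delta$ on the closure of $I$, and $|\nu(I)|\le C\delta$.

\emph{Step 3: the positive part.} Let $\phi\in C_c(I)$ with $0\le\phi\le1$. Let $\kappa_n(u)=n(1-n|u|)_+$, an even probability density, and let $K_n$ be its distribution function. Define
\[
N_n(t):=\int_{t-B}^{t+B}\phi(x)\,\kappa_n(H(t,x))\,|\partial_xH(t,x)|\dd x .
\]
This vanishes for $t\notin J$. A polynomial of degree at most $k$ has at most $k$ intervals of monotonicity, so $0\le N_n\le k$.

If $t$ is regular, then $H(t,\cdot)$ is a nonconstant polynomial with the interior zero $S(t)$. It is strictly monotone on a short interval on each side of this zero. As $n\to\infty$, each of these two intervals contributes $\phi(S(t))/2$ to $N_n(t)$. Thus $\liminf_nN_n(t)\ge\phi(S(t))$. By Step 1 and Fatou's lemma,
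\begin{equation}\label{eq:fatou}
\int\phi(S(t))g(t)\dd t\le C\delta+\liminf_n\int N_n(t)g(t)\dd t .
\end{equation}
By \eqref{eq:err}, $g(t)\le-\partial_tH(t,x)+\eps(t)$ for $|x-t|\le B$. Substituting this inside the integral and exchanging the order of integration,
\[
\int N_ng\le k\delta+\int_I\phi(x)\Big[-\int_{x-B}^{x+B}|\partial_xH(t,x)|\ \partial_t\big\{K_n(H(t,x))\big\}\dd t\Big]\dd x .
\]
The function $t\mapsto|\partial_xH(t,x)|$ is absolutely continuous. Its derivative is bounded in absolute value by $|\partial_t\partial_xE|\le\eps(t)$. Integrate by parts, using $0\le K_n\le1$ and \eqref{eq:delta}. The bracket is then at most
\[
|\partial_xH(x-B,x)|+\int_{x-B}^{x+B}\eps\ \le\ f(x)+2\delta .
\]
With \eqref{eq:fatou}, this gives $\int\phi\dd\nu\le C\delta$. Taking the supremum over $\phi$ yields $\nu_+(I)\le C\delta$. By Step 2, $|\nu|(I)=2\nu_+(I)-\nu(I)\le C\delta$.
\end{proof}

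\begin{lemma}\label{lem:uniform}
Assume \eqref{eq:sandwich}, and assume that \eqref{eq:err}, \eqref{eq:harnack} and \eqref{eq:ghat} hold with a constant $\eps>0$. Let $S$ be the thresholded map on the line, with $\lambda=4\Lambda\eps$. Then $S\sharp h$ has a density for every bounded Borel $h$, and
\[
\|S\sharp h\|_\infty\le C\|h\|_\infty,\qquad\|S\sharp g-f\|_\infty\le C\eps ,
\]
where $C$ depends only on $k$ and $\Lambda$.
\end{lemma}

\begin{proof}
Let $A$ be the open set on which the threshold is exceeded. Off $A$, the map $S$ is the identity. By \eqref{eq:ghat},
\[
\{g>\lambda+\eps\}\subset A\subset\{g>3\Lambda\eps\}.
\]
If $t\in A$, then \eqref{eq:harnack} gives $g>2\eps$ on $[t-2B,t+2B]$. As in Step 1 above, with $\eps$ in place of $\delta$, we get $H(t,t-B)<0<H(t,t+B)$. So $H(t,S(t))=0$ on $A$.

\emph{The inverse map.} Let $U$ be the set of $x$ such that $H(t,x)=0$ for some $t\in A$ with $|t-x|<B$. For $x\in U$, we have $\partial_tH(\cdot,x)\le-g+\eps<0$ on $[x-B,x+B]$. So this $t$ is unique, and we call it $\psi(x)$. By the implicit function theorem, $U$ is open and $\psi$ is $C^1$, with
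\[
\psi'(x)=\frac{f(x)+\partial_xE}{g(\psi(x))-\partial_tE}.
\]
From \eqref{eq:harnack} and $g(\psi(x))>2\eps$ we get $|\psi'|\le3\Lambda+1$. It follows that
\begin{equation}\label{eq:jac}
\big|\,g(\psi(x))\,|\psi'(x)|-f(x)\big|\le(3\Lambda+2)\eps .
\end{equation}
Let $U_0=\{x\in U:S(\psi(x))=x\}$, a Borel set. Then $\psi$ is a bijection from $U_0$ onto $A$, with inverse $S$. The change of variables formula gives
\[
S\sharp h=h\,\one_{A^c}+(h\circ\psi)\,|\psi'|\,\one_{U_0} .
\]
This proves the first bound. Since $g\le\lambda+\eps$ on $A^c$, \eqref{eq:jac} proves the second bound on $U_0$. It remains to show that $f\le C\eps$ off $U_0$.

\emph{Points of large density are reached.} Suppose that $f(x)>C_3\eps$, with $C_3$ large. By \eqref{eq:harnack}, $g>\lambda+\eps$ on $[x-B,x+B]$, so this interval lies in $A$. By \eqref{eq:sandwich},
\[
H(x-B,x)\ge G(x-b)-G(x-B)-\eps>0,
\]
and likewise $H(x+B,x)<0$. Thus $x\in U$.

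Suppose that $x':=S(\psi(x))\ne x$. Both $x$ and $x'$ are zeros of $H(\psi(x),\cdot)$. Between them, the polynomial $P=\partial_xH(\psi(x),\cdot)+\eps$ therefore has mean $\eps$, and it satisfies $P\ge f\ge0$. By equivalence of norms and an affine change of variable, a nonnegative polynomial of degree below $k$ on an interval is at most $C_k$ times its mean. So $f(x)\le C_k\eps$, a contradiction when $C_3\ge C_k$. Hence $x\in U_0$.
\end{proof}

\begin{lemma}\label{lem:ref}
Let $Z'$ have a density and finite moments of order below $\ell$, where $\ell\ge2$. Then some bounded $W$ has the same moments of order below $\ell$ and satisfies Assumption~\ref{as:W}.
\end{lemma}

\begin{proof}
Let $\Xi(z)=(z^a)_{0<|a|<\ell}$, let $\mathcal H$ be the convex hull of $\Xi(\R^d)$, and let $v=\E\,\Xi(Z')$. If $v$ were not interior to $\mathcal H$, there would be $\alpha\ne0$ with $\langle\alpha,\Xi(z)-v\rangle\ge0$ for all $z$. This nonzero, nonnegative polynomial would have mean zero under a density, which is impossible.

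Let $u$ be the mean of $\Xi$ under the uniform law on $[-1,1]^d$. For small $\theta>0$, the point $(v-\theta u)/(1-\theta)$ lies in $\mathcal H$. It is therefore the mean of $\Xi$ under a finitely supported law. Mix that law and the uniform law with weights $1-\theta$ and $\theta$.
\end{proof}

\end{document}
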